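# THE CHOICE OF NORM IN GAUSS–NEWTON SEARCH DIRECTIONS FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized centering equation of semidefinite optimization (SDO) is overdetermined, and a search direction can be obtained by minimizing a norm of its residual $R$. Kruk et al. used the Frobenius norm, and de Klerk et al. used a local norm. We ask which norms can be used. To every norm on the $n\times n$ matrices, written in the coordinates of the primal iterate, we attach a number $\kappa\ge1$ that does not involve the problem data. For a fixed norm and primal iterate, the worst-case radius within which a full step halves the proximity to the target is $1/\kappa$, up to absolute constants. If $\kappa$ bounds these numbers near the central path, a feasible path following method started near the path needs $O(\sqrt{\kappa n}\log(1/\epsilon))$ iterations, up to a factor doubly logarithmic in $\kappa$. We then classify the norms $\|X^{-p}RS^{-q}\|_F$, which include both known choices. Every fixed $p=q$ gives the usual small update bound. For $p\ne q$ the method with a barrier line search can stall arbitrarily close to the central path, already for $n=3$. The local norm $p=q=\frac12$ is the only member of this family that always gives descent for the barrier function.

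**Key words.** semidefinite optimization, Gauss–Newton direction, weighted least squares, interior point algorithms

**AMS subject classifications.** 90C22, 90C51, 65K05

## 1. Introduction.

A primal-dual method for semidefinite optimization (SDO) has to deal with a Newton system that has more equations than unknowns. Most methods remove the surplus by symmetrization; see Todd [10] for a survey. Near the central path it matters little how this is done. Monteiro [7] proved one $O(\sqrt n)$ iteration bound for the whole Monteiro–Zhang family of directions, and Monteiro and Tsuchiya [8] did the same for the Kojima–Shindoh–Hara family.

Kruk et al. [5] proposed to keep all the equations and minimize the Frobenius norm of the residual. Kruk and Wolkowicz [6] proved convergence of an algorithm based on this Gauss–Newton (GN) direction, assuming a unique strictly complementary solution and an estimate of the smallest singular value of the Jacobian. The direction was later applied to facial reduction [9]. De Klerk, Peng, Roos, and Terlaky [3] replaced the Frobenius norm by a local norm and obtained an $O(\sqrt n)$ bound for the resulting scaled Gauss–Newton (SGN) direction. They observed that the direction depends on the norm, but the question of which norms are suitable does not seem to have been raised.

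We show that a single constant $\kappa$ of the norm determines its worst-case radius of contraction, up to factors independent of the norm and of the dimension (Theorem 2.1). The norm need not be Euclidean. A bound on $\kappa$ near the central path gives an iteration bound (Theorem 4.1). In contrast with symmetrization, natural choices can fail: in a two-parameter family containing the GN and SGN norms, exactly one line of norms works near the central path, and exactly one point of that line gives descent everywhere (Theorem 6.1). All results concern feasible iterates, and our complexity bounds count iterations only.

**Preliminaries.** Let $n\ge2$, let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. The primal and dual problems are

$$\text{(P)}\quad \inf\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)=b_i\ (1\le i\le m),\ X\succeq0\},$$

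$$\text{(D)}\quad \sup\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Both are assumed strictly feasible. The central path consists of the feasible pairs with $XS=\mu I$, $\mu>0$. Such a pair is the unique minimizer of the barrier function

$$\Phi(X,S,\mu)=\frac{\operatorname{Tr}(XS)}{\mu}-n-\log\det\frac{XS}{\mu},$$

which is strictly convex on the set of strictly feasible pairs. We measure proximity by

$$d(X,S,\mu):=\big\|\mu^{-1}X^{1/2}SX^{1/2}-I\big\|.$$

Here $\|\cdot\|$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The spectral and nuclear norms are written $\|\cdot\|_2$ and $\|\cdot\|_*$. We put $\operatorname{sym}M=\frac12(M+M^T)$ and $\operatorname{skew}M=\frac12(M-M^T)$, and we often use

$$\|M\|\le\|M\|_*,\qquad \|\operatorname{skew}M\|_*\le\|M\|_*,\qquad \|MM'\|_*\le\|M\|\,\|M'\|.$$

Given a strictly feasible pair $(X,S)$ and a norm $\mathcal N$ on $\mathbb R^{n\times n}$, a *minimal residual (MR) direction* with target $\mu$ is any solution of

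$$\text{(MR)}\qquad\begin{cases}\min\ \mathcal N(XS+\Delta X\,S+X\Delta S-\mu I),\\ \text{s.t. }\ \Delta X=\Delta X^T,\quad \operatorname{Tr}(A_i\Delta X)=0\ \ (1\le i\le m),\quad \Delta S\in\operatorname{span}\{A_i\}.\end{cases}$$

A solution always exists. If there are several, our results apply to each of them. The norm may depend on $(X,S)$; Table 1 lists some choices.

TABLE 1. *Choices for the norm of the residual $R$.*

| $\mathcal N(R)$ | Origin or use |
|---|---|
| $\Vert R\Vert$ | GN direction [5] |
| $\Vert X^{-1/2}RS^{-1/2}\Vert$ | SGN direction [3], in unscaled variables |
| $\Vert RS^{-1}\Vert$ | Least squares version of the H..K..M equation $\operatorname{sym}(RS^{-1})=0$ [4] |
| $\Vert X^{-p}RS^{-q}\Vert$, $p,q\in\mathbb R$ | Section 6 |

## 2. The constant of a norm.

We first move the primal iterate to the identity. Define

$$Z:=\mu^{-1}X^{1/2}SX^{1/2},\qquad F:=Z-I,$$

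$$D_X:=X^{-1/2}\Delta XX^{-1/2},\qquad D_S:=\mu^{-1}X^{1/2}\Delta SX^{1/2},\qquad D:=D_X+D_S.$$

The constraints of (MR) say that $D_X\in L$ and $D_S\in L^\perp$, where $L$ is a subspace of the symmetric matrices and $L^\perp$ is its orthogonal complement among them. Thus $D$ is an arbitrary symmetric matrix, and $D_X$ is its projection onto $L$. Introduce the *scaled norm*

$$N(E):=\mathcal N(X^{1/2}EX^{-1/2}).$$

For $0\le\theta<1$, problem (MR) with target $(1-\theta)\mu$ is equivalent to minimizing $N(E(D))$, where

$$E(D):=F+\theta I+D+D_XF. \tag{1}$$

For given $X$ and $\mu$, every $L$ and every symmetric $F\succ-I$ come from an SDO problem. Indeed, let the $A_i$ be a basis of $X^{-1/2}L^\perp X^{-1/2}$, and put $b_i=\operatorname{Tr}(A_iX)$ and $C=S=\mu X^{-1/2}(I+F)X^{-1/2}$.

Only the last term of (1) has a skew-symmetric part. It is small near the central path, but a norm that penalizes it heavily may accept a large symmetric residual in order to remove it. The next definition measures this effect.

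DEFINITION 2.1. *For a norm $N$ on $\mathbb R^{n\times n}$ let*

$$t(N):=\max_{K=-K^T,\ \|K\|_*\le1}\ \ \min_{H=H^T}N(K+H),$$

*and let $\kappa(N)$ be the smallest $\kappa\ge1$ such that*

$$\|\operatorname{sym}E\|\le\kappa\Big(\|\operatorname{skew}E\|_*+\frac{N(E)}{t(N)}\Big)\qquad\forall E\in\mathbb R^{n\times n}. \tag{2}$$

The number $\kappa(N)$ is finite. It does not change if $N$ is multiplied by a constant or composed with an orthogonal similarity. Inequality (2) is modeled on a key step of Monteiro [7], namely that $\operatorname{sym}(PEP^{-1})=0$ implies $\|\operatorname{sym}E\|\le\|\operatorname{skew}E\|$.

**The radius of contraction.** Fix $X$ and $\mathcal N$, and hence $N$. Let $r(N)$ be the supremum of all $r\in(0,1]$ with the following property. For every problem, and all $S$ and $\mu$ with $(X,S)$ strictly feasible and $d(X,S,\mu)<r$, every full MR step with target $\mu$ is strictly feasible and at least halves the proximity.

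THEOREM 2.1 (radius of contraction). *There is an absolute constant $c$ such that, for every $n\ge2$ and every norm $N$ on $\mathbb R^{n\times n}$,*

$$\frac1{20\,\kappa(N)}\le r(N)\le\frac{c}{\kappa(N)}.$$

The first inequality is proved in section 3 and the second in section 5.

## 3. Estimating the minimal residual step.

In this section $\kappa\ge\kappa(N)$, $t=t(N)$, the target is $\mu^+=(1-\theta)\mu$, and

$$d:=\|F\|,\qquad G:=F+\theta I,\qquad g:=\|G\|=(1-\theta)\,d(X,S,\mu^+).$$

Without the last term of (1), the solution would be $D=-G$ for every norm. We bound the deviation from this matrix.

LEMMA 3.1. *If $d\le1/(6\kappa)$, every MR direction satisfies $\|G+D\|\le6\kappa dg$.*

*Proof.* For a matrix $M$, choose a symmetric $H(M)$ that minimizes $N(M+H)$. Then $N(M+H(M))\le t\|M\|_*$. By (2), $\|\operatorname{sym}M+H(M)\|\le2\kappa\|M\|_*$, and so $\|H(M)\|\le3\kappa\|M\|_*$.

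The linear map $T(D):=D_XF$ satisfies $\|T(D)\|_*\le d\|D\|$. Define

$$D^0=-G,\qquad D^{k+1}=H(T(D^k)).$$

Then $\|D^{k+1}\|\le3\kappa d\|D^k\|\le\frac12\|D^k\|$, so the series $\tilde D=\sum_kD^k$ converges. Moreover,

$$E(\tilde D)=\sum_{k\ge0}\big(T(D^k)+D^{k+1}\big),\qquad N(E(\tilde D))\le td\sum_{k\ge0}\|D^k\|\le2tdg.$$

An MR direction $D$ therefore has $N(E(D))\le2tdg$. Put $e=\|G+D\|$. Since $\operatorname{sym}E(D)=G+D+\operatorname{sym}T(D)$ and $\operatorname{skew}E(D)=\operatorname{skew}T(D)$, inequality (2) gives

$$e\le d\|D\|+\kappa\,(d\|D\|+2dg)\le2\kappa d(g+e)+2\kappa dg.$$

The result follows from $2\kappa d\le\frac13$. ∎

LEMMA 3.2. *If $d\le1/(6\kappa)$ and $g\le\frac16$, then $(X^+,S^+)=(X+\Delta X,S+\Delta S)$ is strictly feasible and*

$$d(X^+,S^+,\mu^+)\le(8\kappa d+2g)\,d(X,S,\mu^+).$$

*Proof.* Lemma 3.1 gives $\|D_X\|^2+\|D_S\|^2=\|D\|^2\le4g^2$. Hence $\|D_X\|\le\frac13$ and $\|F+D_S\|\le\frac12$, which proves strict feasibility. The matrix $(X^+S^+-\mu^+I)/\mu$ is similar to

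$$(I+D_X)(I+F+D_S)-(1-\theta)I=(G+D)+D_XF+D_XD_S.$$

The Euclidean norm of the eigenvalues of a matrix is at most its Frobenius norm. Therefore

$$(1-\theta)\,d(X^+,S^+,\mu^+)\le6\kappa dg+2dg+2g^2\le(8\kappa d+2g)\,g.\qquad∎$$

For $\theta=0$ we have $g=d$, and we obtain quadratic convergence.

COROLLARY 3.1. *If $d\le1/(6\kappa)$, a full MR step with target $\mu$ is strictly feasible and $d(X^+,S^+,\mu)\le10\kappa d^2$. In particular, $r(N)\ge1/(20\kappa(N))$.*

## 4. Complexity of a path following method.

We use the algorithmic framework of [3], with $d$ as the proximity measure. A *norm rule* assigns a norm $\mathcal N$ to each pair $(X,S)$, and $\kappa(X,S)$ denotes the constant of the corresponding scaled norm.

MINIMAL RESIDUAL PATH FOLLOWING ALGORITHM.

```
Parameters
   A norm rule;  τ > 0;  0 < θ < 1;  ε > 0.
Input
   A strictly feasible pair (X, S) and μ = μ⁰ with d(X, S, μ) ≤ τ.
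while Tr(XS) > ε do                         (outer iteration)
   μ := (1 − θ) μ;
   while d(X, S, μ) > τ do                  (inner iteration)
      Solve (MR) for ΔX, ΔS;
      Choose a real α such that (X + αΔX, S + αΔS) is
         strictly feasible and has a smaller value of Φ;
      X := X + αΔX;  S := S + αΔS;
   end
end
```

The algorithm *stalls* if no such $\alpha$ exists.

THEOREM 4.1. *Let $\kappa\ge1$, and suppose that $\kappa(X,S)\le\kappa$ at every strictly feasible pair with $d(X,S,\mu)\le1/(25\kappa)$ for some $\mu>0$. Let*

$$\tau=\frac1{25\,\kappa^{3/2}},\qquad\theta=\frac1{25\sqrt{\kappa n}},\qquad \epsilon\le n\mu^0.$$

*Then $\alpha=1$ can be used throughout, and with this choice the total number of inner iterations is at most*

$$\big(1+\lceil\log_2(1+\log\kappa)\rceil\big)\left\lceil25\sqrt{\kappa n}\,\log\frac{2n\mu^0}{\epsilon}\right\rceil.$$

*Proof.* Put $s=1/(25\sqrt\kappa)$, so that $\kappa\tau=\theta\sqrt n=s$. Before an update of $\mu$ we have $d\le\tau$, and hence $g\le2s$. After the update the proximity is at most $2s/(1-\theta)\le\frac{25}{12}s\le\frac1{12}$. By Lemma 3.2, the first inner step multiplies it by at most $12s<\frac12$. It is then at most $25s^2=1/(25\kappa)$.

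From here on Corollary 3.1 applies, and every step at least halves the proximity. After $j$ further steps it is at most $(2/5)^{2^j}/(10\kappa)$. This is at most $\tau=\frac25\kappa^{-1/2}/(10\kappa)$ as soon as $2^j\ge1+\log\kappa$.

We have $\Phi=\sum_i(f_i-\log(1+f_i))$, where the $f_i$ are the eigenvalues of $F$. Thus $\frac13d^2\le\Phi\le d^2$ for $d\le\frac1{12}$, and each of the above steps decreases $\Phi$.

Finally, $d\le\tau$ implies $\operatorname{Tr}(XS)\le2n\mu$. So there are at most $\lceil\theta^{-1}\log(2n\mu^0/\epsilon)\rceil$ outer iterations. ∎

## 5. Sharpness of the radius.

We now show that every norm with large $\kappa$ fails at a distance of order $1/\kappa$. Neither damping the step nor changing its dual part repairs the failure.

THEOREM 5.1. *There are absolute constants $\eta_0,c_0>0$ with the following property. Fix $X\succ0$, $\mu>0$, and a norm $\mathcal N$, and let $\kappa=\kappa(N)$. Suppose that*

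$$0<\eta\le\eta_0,\qquad \frac{1}{\eta^{8}\kappa}\le d\le\eta^7. \tag{3}$$

*Then some SDO problem has a strictly feasible pair $(X,S)$ with $d(X,S,\mu)=d$ such that*

$$d(X+\alpha\Delta X,S',\mu)\ge(1-c_0\eta)\,d$$

*for every MR direction with target $\mu$, every $|\alpha|\le1$ with $X+\alpha\Delta X\succ0$, and every strictly feasible dual matrix $S'$.*

In this section all constants in $O(\cdot)$ are absolute, matrix errors are measured in the Frobenius norm, and $\eta_0<1$ is taken sufficiently small. We need one lemma.

LEMMA 5.1. *Let $A,B,F$ be symmetric, with $I+A\succ0$ and $\langle A,B\rangle=0$, and put*

$$F^+=(I+A)^{1/2}(I+F+B)(I+A)^{1/2}-I.$$

*If $\|F\|,\|F^+\|\le d\le\frac1{16}$, then $\|A\|\le8d$ and $F^+=F+A+B+O(d^2)$.*

*Proof.* We have

$$I+F+B=(I+A)^{-1/2}(I+F^+)(I+A)^{-1/2}. \tag{4}$$

Let $a_i$ be the eigenvalues of $A$. The inner product of (4) with $A$ gives

$$\rho^2:=\sum_i\frac{a_i^2}{1+a_i}=\langle A(I+A)^{-1},F^+\rangle-\langle A,F\rangle.$$

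Since $|(1+a_i)^{1/2}-(1+a_i)^{-1/2}|\le\rho$, we have $(1+a_i)^{\pm1/2}\le1+\rho$. Hence $\|A\|$ and $\|A(I+A)^{-1}\|$ are at most $\rho(1+\rho)$, and $\rho^2\le2d\rho(1+\rho)$. It follows that $\rho\le4d$ and $\|A\|\le8d$. Now substitute $(I+A)^{-1/2}=I-\frac12A+O(d^2)$ in (4). ∎

*Proof of Theorem 5.1.* Normalize $N$ so that $t(N)=1$. We will choose $F$ and $L$ so that a residual of very small norm is attainable. This forces one skew-symmetric equation to hold almost exactly, and that equation will make $D_X$ almost orthogonal to $F$.

*Step 1: two extremal matrices.* By (3), $\kappa>1$, so equality is attained in (2) by a nonzero matrix. Thus there is $E_0=H+K$, with $H$ symmetric and $K$ skew-symmetric, such that

$$\|H\|=1,\qquad\|K\|_*+N(E_0)=1/\kappa.$$

Let $K_1$ attain the maximum that defines $t(N)$. By the Hahn–Banach theorem there is a matrix $Y_1$, orthogonal to all symmetric matrices, with $\langle Y_1,K_1\rangle=1$ and $|\langle Y_1,E\rangle|\le N(E)$ for all $E$. Since $\|K_1\|_*\le1$, we have $\|Y_1\|_2\ge1$. Hence $Y=Y_1/\|Y_1\|_2$ satisfies

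$$Y=-Y^T,\qquad\|Y\|_2=1,\qquad|\langle Y,E\rangle|\le N(E)\quad\forall E. \tag{5}$$

Choose a unit vector $u$ such that $w=Yu$ is a unit vector; then $w\perp u$. Put

$$P_1=uu^T,\qquad P_2=\frac{I-P_1}{\sqrt{n-1}},\qquad W=uw^T+wu^T.$$

These matrices are mutually orthogonal. Replacing $E_0$ by $-E_0$ if necessary, assume $\langle P_1+\eta W,H\rangle\ge0$. Define

$$\Gamma=P_1+\eta W+\eta^2H,\qquad U=P_2-\frac{\langle\Gamma,P_2\rangle}{\langle\Gamma,P_1\rangle}P_1.$$

Then $\langle\Gamma,U\rangle=0$, $U=P_2+O(\eta^2)$, and $h:=\langle\Gamma,H\rangle\in[\eta^2,2]$.

*Step 2: the matrix $F$.* Write $K=K_0+ku^T-uk^T$, where $k=Ku$ and $K_0=(I-P_1)K(I-P_1)$. Let $\nu=\|K_0\|_*\le1/\kappa$. In a suitable orthonormal basis of $u^\perp$, the matrix $K_0$ consists of a zero block and blocks $\sigma_i\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ with $\sigma_i>0$. Replacing the latter blocks by

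$$\sqrt{\sigma_i\nu}\begin{pmatrix}0&1\\1&0\end{pmatrix}\quad\text{and}\quad\sqrt{\sigma_i/\nu}\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$

respectively, gives symmetric matrices $Q$ and $V$ with

$$Qu=Vu=0,\qquad QV=K_0,\qquad\|Q\|\le1/\kappa,\qquad\|V\|\le1.$$

With a sign to be fixed in Step 3, let

$$\hat F=P_1+\eta V\pm\eta U,\qquad d'=d/\|\hat F\|=(1+O(\eta))\,d,\qquad F=d'\hat F.$$

The number $\gamma:=\langle\Gamma,\hat F\rangle=1+O(\eta)$ does not depend on the sign. The matrix $\hat F$ commutes with $P_1$ and $U$. It satisfies $\hat Fu=fu$ with $f=1+O(\eta)$, and its restriction to $u^\perp$ has spectral norm at most $2\eta$.

We can therefore solve $(fI-\hat F)z=2k$ for $z\in u^\perp$, and $z=O(1/\kappa)$. Direct multiplication gives

$$\operatorname{skew}(\eta^{-1}Q\hat F)=K_0,\qquad\operatorname{skew}\big((zu^T+uz^T)\hat F\big)=ku^T-uk^T.$$

By (3), the symmetric matrix $B_0=(\eta^{-1}Q+zu^T+uz^T)/d'$ thus satisfies

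$$\operatorname{skew}(B_0F)=K,\qquad B_0=O\big(1/(\eta\kappa d)\big)=O(\eta^7). \tag{6}$$

*Step 3: the subspace $L$.* For $|s|\le2$ let

$$B_s=sU+B_0,\qquad M_s=E_0-B_s(I+F).$$

By (3) and (6), $M_s$ is symmetric and $M_s=H-sU+O(\eta^7)$. Consequently

$$\varphi(s):=\gamma\langle B_s,M_s\rangle-\langle\Gamma,M_s\rangle\langle B_s,\hat F\rangle=\gamma\|U\|^2s(s_0-s)+O(\eta^7),$$

where

$$s_0=\frac{\langle U,H\rangle-h\langle U,\hat F\rangle/\gamma}{\|U\|^2},\qquad|s_0|\le1+O(\eta).$$

The two signs in $\hat F$ give values of $s_0$ that differ by $2\eta h/\gamma\ge\eta^3$. Choose the sign so that $|s_0|\ge\eta^3/2$. Then $\varphi(s_0/2)>0>\varphi(3s_0/2)$, so $\varphi$ has a zero $s$ with $\eta^3/4\le|s|\le2$. Fix this $s$ and put

$$L=\operatorname{span}\{B_s,\Gamma\},\qquad\ell=\frac{\gamma}{\langle\Gamma,M_s\rangle}.$$

Since $\langle\Gamma,M_s\rangle=h+O(\eta^7)$, we have $0<\ell=O(\eta^{-2})$. The matrix $\ell M_s-\hat F$ is orthogonal to $\Gamma$ by the choice of $\ell$, and to $B_s$ because $\varphi(s)=0$. Hence

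$$\big(d'\ell B_s,\ d'(\ell M_s-\hat F)\big)\in L\times L^\perp$$

is a feasible direction. Its residual (1), with $\theta=0$, is exactly $d'\ell E_0$. The minimal value of $N(E(D))$ is therefore at most $d'\ell/\kappa$.

*Step 4: the MR directions.* Let $(D_X,D_S)$ be an MR direction, and put $A=\alpha D_X$ with $|\alpha|\le1$. Since $\langle Y,E(D)\rangle=d'\langle Y,D_X\hat F\rangle$, relations (5) and (3) give

$$|\langle Y,A\hat F\rangle|\le\ell/\kappa=O(\eta^6d). \tag{7}$$

Write $A=\xi_1\bar B+\xi_2\Gamma$, where $\bar B=B_s/s=U+O(\eta^4)$. The Gram matrix of $\bar B$ and $\Gamma$ is $I+O(\eta)$, so $\xi_1=O(\|A\|)$.

The products $U\hat F$ and $P_1\hat F$ are symmetric, and $\langle Y,WP_1\rangle=w^TYu=1$. Using $|\langle Y,MM'\rangle|\le\|M\|\,\|M'\|$, we obtain

$$\langle Y,\bar B\hat F\rangle=O(\eta^4),\qquad\langle Y,\Gamma\hat F\rangle=\eta+O(\eta^2).$$

Thus (7) implies $\xi_2=O(\eta^3(d+\|A\|))$. As $\langle\Gamma,\bar B\rangle=O(\eta^4)$, it follows that

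$$\langle\Gamma,A\rangle=O\big(\eta^3(d+\|A\|)\big). \tag{8}$$

A strictly feasible $S'$ has scaled form $I+F+B$ with $B\in L^\perp$. The proximity of $(X+\alpha\Delta X,S')$ is $\|F^+\|$, with $F^+$ as in Lemma 5.1. If $\|F^+\|>d$ we are done. Otherwise the lemma, (8), and $\langle\Gamma,B\rangle=0$ yield

$$\|F^+\|\ge\frac{\langle\Gamma,F^+\rangle}{\|\Gamma\|}=\frac{d'\gamma+O(\eta^3d)+O(d^2)}{1+O(\eta)}\ge(1-c_0\eta)\,d.\qquad∎$$

*Proof of Theorem 2.1.* The lower bound is in Corollary 3.1. Fix $\eta\le\eta_0$ with $c_0\eta<\frac12$. If $\kappa\ge\eta^{-15}$, Theorem 5.1 applies with $d=\eta^{-8}/\kappa$ and shows that $r(N)\le d$. Otherwise $r(N)\le1\le\eta^{-15}/\kappa$. ∎

## 6. Application to particular search directions.

We begin with two classes of norms for which $\kappa$ is easy to estimate.

PROPOSITION 6.1. *Let $N(E)^2=\sum_{i,j}w_{ij}^2E_{ij}^2$ with $w_{ij}>0$, and put*

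$$\overline w=\max_{i\ne j}\min\{w_{ij},w_{ji}\},\qquad\underline w=\min_{i,j}\max\{w_{ij},w_{ji}\}.$$

*Then $\kappa(N)$ is within a factor $\sqrt2$ of $\max\{1,\overline w/\underline w\}$.*

*Proof.* Given a skew-symmetric $K$, put $2K_{ij}$ in the lighter position $(i,j)$ of each off-diagonal pair, and zero elsewhere. This matrix has skew-symmetric part $K$ and $N$-norm at most $\sqrt2\,\overline w\|K\|\le\overline w\|K\|_*$. On the other hand, $\operatorname{skew}E=\frac12(e_ie_j^T-e_je_i^T)$ implies $E_{ij}^2+E_{ji}^2\ge\frac12$. Hence $\overline w/\sqrt2\le t(N)\le\overline w$.

Restricting the identity $\operatorname{sym}E=E-\operatorname{skew}E$ to the diagonal and to the heavier position of each pair gives

$$\|\operatorname{sym}E\|\le\sqrt2\,N(E)/\underline w+\|\operatorname{skew}E\|. \tag{9}$$

This proves the upper bound. For the lower bound, apply (2) to a symmetric matrix supported on positions $(i,j),(j,i)$ that attain $\underline w$. This gives $\kappa(N)\ge t(N)/\underline w$. ∎

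PROPOSITION 6.2. *Let $|||\cdot|||$ be a unitarily invariant norm with $|||e_1e_1^T|||=1$, and let $\beta=\max_{M\ne0}\|M\|/|||M|||$. If $\mathcal N(R)=|||PRP^{-1}|||$ with $P$ nonsingular, then $\kappa(N)\le\sqrt2\beta$ for every $X$. If $PX^{1/2}=I$, then also $\kappa(N)\ge\beta/2$.*

*Proof.* By a singular value decomposition we may assume that $\tilde P=PX^{1/2}$ is diagonal, with entries $\pi_i>0$. Inequality (9) for the weights $w_{ij}=\pi_i/\pi_j$ gives

$$\|\operatorname{sym}E\|\le\sqrt2\,\beta N(E)+\|\operatorname{skew}E\|.$$

For the upper bound it remains to show $t(N)\le1$. Given a skew-symmetric $K$, let $W_{ij}=2K_{ij}/(w_{ij}+w_{ji})$ and $E=\tilde P^{-1}W\tilde P$. Then

$$\operatorname{skew}E=K=\tfrac12(\tilde PW\tilde P^{-1}+\tilde P^{-1}W\tilde P).$$

Bhatia and Davis [2] proved that $2|||AMB|||\le|||A^2M+MB^2|||$ for $A,B\succeq0$. Taking $A=B=\tilde P$ and $M=\tilde P^{-1}W\tilde P^{-1}$, we get $N(E)=|||W|||\le|||K|||\le\|K\|_*$, as required.

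If $\tilde P=I$, then $N(E)\ge\|\operatorname{skew}E\|_2$, so $t(N)\ge\frac12$. Now apply (2) to a diagonal matrix that attains $\beta$. ∎

For the Schatten $r$-norm, $\beta=\max\{1,n^{1/2-1/r}\}$. Every $1\le r\le2$ therefore gives an $O(\sqrt n)$ bound in Theorem 4.1, even if $P$ changes arbitrarily between iterations. For the spectral norm, the radius of contraction at $P=X=I$ is of exact order $n^{-1/2}$.

**Norms weighted by powers of the iterates.** We turn to the rules

$$\mathcal N_{p,q}(R)=\|X^{-p}RS^{-q}\|,\qquad p,q\in\mathbb R.$$

The following lemma is proved in the appendix.

LEMMA 6.1. *For the rule $\mathcal N_{p,p}$, one has $\kappa(X,S)\le16$ whenever*

$$d(X,S,\mu)\le\frac1{8(1+|p-\frac12|)}\quad\text{for some }\mu>0.$$

THEOREM 6.1. *Consider the algorithm of section 4 with the rule $\mathcal N_{p,q}$.*

(i) *If $p=q$, Theorem 4.1 applies with $\kappa=16+|p|$. For fixed $p$, its parameters give $O(\sqrt n\log(2n\mu^0/\epsilon))$ iterations.*

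(ii) *If $p\ne q$, then for all $\tau>0$, $\theta\in(0,1)$, and $\epsilon\le1$ there is an input with $n=3$ on which the algorithm stalls in its first inner iteration. The initial proximity can be taken arbitrarily small.*

(iii) *If $p=q\ne\frac12$, there is a $\tau_p$ such that for all $\tau\ge\tau_p$, $\theta\in(0,1)$, and $\epsilon\le1$ the algorithm stalls on some input with $n=3$.*

For $p=q=\frac12$ the direction is a descent direction for $\Phi$ at every strictly feasible pair with $XS\ne\mu I$ [3, Lemma 4.2]. Parts (ii) and (iii) show that this property characterizes the SGN direction within the family.

*Proof.* Part (i) follows from Lemma 6.1. For the other parts we use one family of examples, with target $\mu=1$. Let $x,z_1,z_2>0$, $0<\zeta<1$, and $a\in\mathbb R$. Put

$$Z_0=\begin{pmatrix}1+\zeta&0\\0&1-\zeta\end{pmatrix},\qquad B_1=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

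$$X=\operatorname{diag}(x,x,1),\qquad Z=\operatorname{diag}(z_1Z_0,z_2),\qquad B=\operatorname{diag}(B_1,a),\qquad L=\mathbb RB.$$

With $D_X=\xi B$, the residual is $E=F+\xi BZ+D_S$, where $\langle B,D_S\rangle=0$.

The scaled norm is an entrywise weighted norm. The entries of $D_S$ outside the two diagonal blocks are unconstrained and affect only the same entries of $E$, so they vanish at the optimum. For $E=\operatorname{diag}(E_1,e)$, the objective $N(E)^2$ is a constant multiple of

$$\|E_1Z_0^{-q}\|^2+\omega^{-2}e^2,\qquad\omega:=x^{q-p}(z_2/z_1)^q.$$

The skew-symmetric part of $E$ determines $\xi$. Hence the attainable block diagonal residuals form a hyperplane in a space of dimension five. Put

$$M=B_1-\frac{1+a^2z_2/z_1}{\zeta}\,J.$$

The matrix $\operatorname{diag}(M,a)$ is orthogonal to $BZ$ and to every admissible $D_S$. So the hyperplane is

$$\langle M,E_1\rangle+ae=\rho:=z_1-1+a(z_2-1),$$

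and the minimal residual is

$$E_1=\lambda MZ_0^{2q},\qquad e=\lambda\omega^2a,\qquad\lambda=\frac{\rho}{\|MZ_0^q\|^2+\omega^2a^2}.$$

The derivative of $\Phi$ along the MR direction is

$$\Phi'=\langle Z-I,D_X\rangle+\langle I-Z^{-1},D_S\rangle=\langle I-Z^{-1},E-F\rangle.$$

Substitution gives

$$\Phi'=\lambda\big(\chi+\omega^2a(1-z_2^{-1})\big)-\Theta, \tag{10}$$

where

$$\chi=\tfrac12\operatorname{Tr}\big((I-z_1^{-1}Z_0^{-1})Z_0^{2q}\big),\qquad\Theta=\operatorname{Tr}(Z+Z^{-1})-6>0.$$

Suppose that $z_2\ne1$. Then some value of $a$ gives $\rho=0$, and hence $\Phi'<0$. If another value gives $\Phi'>0$, then by continuity a third gives $\Phi'=0$. By convexity, no step of either sign then decreases $\Phi$. It therefore suffices to find an $a$ with $\Phi'>0$, at a point where the algorithm performs its first inner iteration.

(ii) Let $k\ge1$ be the smallest integer with $\sqrt3\,((1-\theta)^{-k}-1)\ge\tau$. Take $z_1=z_2=\mu^0=z:=(1-\theta)^{-k}$. After $j$ updates of $\mu$, the squared proximity is

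$$3\big((1-\theta)^{-j}-1\big)^2+2\zeta^2(1-\theta)^{-2j}.$$

For every sufficiently small $\zeta>0$, this first exceeds $\tau^2$ at $j=k$, where $\mu=1$. The initial proximity is $\sqrt2\zeta$, and $\operatorname{Tr}(XS)=3z>\epsilon$.

Since $p\ne q$, we can make $\omega=x^{q-p}$ arbitrarily large. For fixed $a>0$, formula (10) gives

$$\lim_{\omega\to\infty}\Phi'=\Big(1+\frac1a\Big)\frac{(z-1)^2}{z}-\Theta.$$

This is positive for small $a$, which proves (ii).

(iii) Take $x=1$, $\zeta=\frac12$, $z_1=z$, $z_2=1/z$, and $a=-z^{2p}=-1/\omega$. Let $z\to\infty$ if $p<\frac12$, and $z\to0$ if $p>\frac12$. In both cases $v:=z^{1-2p}\to\infty$. Since $a^2z_2/z_1=v^{-2}$, the denominator of $\lambda$ tends to a constant $c_1>0$. Furthermore,

$$\rho=(z-1)(1+v^{-1}),\qquad\omega^2a(1-z_2^{-1})=v\,\frac{z-1}z,$$

while $\rho\chi$ and $\Theta$ are $O(z+z^{-1})$ for fixed $p$. Hence

$$\Phi'=\big(c_1^{-1}+o(1)\big)\,v\,(z+z^{-1}),$$

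which is eventually positive.

It remains to reach such a point. Let $\tau>\sqrt3$ and $\mu^0=1/(1-\theta)$. The initial proximity $\|(1-\theta)Z-I\|$ is at most $\sqrt3$ for $z=1$, and it tends to infinity in the above limit. So it equals $\tau$ for some $z$ on the appropriate side of 1. For this $z$ we have $\tau\le(1-\theta)\|Z-I\|+\theta\sqrt3$, and thus $\|Z-I\|>\tau$. Since $\operatorname{Tr}(XS)=2z+1/z>\epsilon$, the first inner iteration takes place at $\mu=1$. If $\tau$ exceeds a threshold depending only on $p$, the inequality $\|Z-I\|>\tau$ puts $z$ in the range where $\Phi'>0$. ∎

REMARK 6.1. *The case $(p,q)=(0,1)$ shows how differently symmetrization and least squares can behave. The equation $\operatorname{sym}(RS^{-1})=0$ defines the H..K..M direction, which has a polynomial iteration bound [7]. Minimizing $\|RS^{-1}\|$ gives a direction for which no choice of $\tau$ and $\theta$ prevents stalling.*

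## 7. Conclusions.

For a fixed norm and primal iterate, the worst-case radius of contraction of the minimal residual direction is of exact order $1/\kappa$. A bound on $\kappa$ near the central path yields an iteration bound that is otherwise independent of the problem data. Among the norms $\|X^{-p}RS^{-q}\|$, the balance $p=q$ is necessary and sufficient for the small update method to work on all problems. What distinguishes the local norm of [3] in this family is descent far from the central path.

We have not shown that the factor $\sqrt\kappa$ in Theorem 4.1 is optimal, since Theorem 5.1 concerns a single step. We have also not addressed infeasible iterates, or the cost of solving (MR) for non-Euclidean norms.

## Appendix. Proof of Lemma 6.1.

Rescaling $S$ only multiplies $N$ by a constant, so we may take $\mu=1$. Put $a=\frac12-p$, $d=\|F\|$, and $T=X^{-1/2}S^{-1/2}$. Then

$$N(E)=\|X^aETS^a\|.$$

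We first show that $T$ is close to $I$. Since $TT^T=Z^{-1}$, we have $\|T\|_2\le\sqrt2$. The matrix $W=X^{1/2}S^{1/2}-I$ satisfies

$$X^{-1/2}W+WS^{1/2}=FTS^{1/2}.$$

Use an eigenbasis of $X$ on the left and one of $S$ on the right. Each entry of $W$ is then the corresponding entry of $FT$ times a number in $(0,1)$, so $\|W\|\le\sqrt2d$. Since $T^{-1}=I+W^T$ and $T-I=-TW^T$,

$$\|T^{-1}-I\|\le2d,\qquad\|T-I\|\le2d. \tag{11}$$

Next define self-adjoint operators on $\mathbb R^{n\times n}$ by

$$\Lambda M=a\big((\log X)M+M\log S\big),\qquad\Lambda_0M=a\big((\log X)M-M\log X\big).$$

Then $N(E)=\|e^\Lambda(ET)\|$. We have $(1-d)X^{-1}\preceq S\preceq(1+d)X^{-1}$, and the logarithm is operator monotone [1, Chapter V]. Therefore $\|\log X+\log S\|_2\le2d$, and in the operator norm $\|\Lambda-\Lambda_0\|_{\rm op}\le2|a|d$.

Let $\sigma(s)=1/(1+e^{-s})$, $\Sigma=\sigma(\Lambda)$, and $\Sigma_0=\sigma(\Lambda_0)$. The derivative of $\sigma$ at a self-adjoint operator $\Omega$ in the direction $\dot\Omega$ is

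$$\int_0^1\sigma(\Omega)e^{-s\Omega}\;\dot\Omega\;e^{-(1-s)\Omega}\sigma(\Omega)\,ds.$$

The factors on either side of $\dot\Omega$ have norm at most 1. Hence $\|\Sigma-\Sigma_0\|_{\rm op}\le2|a|d$. Together with (11), this shows that the operators

$$\mathcal SE:=\Sigma(ET),\qquad\mathcal TM:=\big((1-\Sigma)M\big)T^{-1}$$

satisfy

$$\|\mathcal S-\Sigma_0\|_{\rm op},\ \ \|\mathcal T-(1-\Sigma_0)\|_{\rm op}\le2(1+|a|)d\le\tfrac14. \tag{12}$$

From $(\Lambda_0M)^T=-\Lambda_0(M^T)$ and $\sigma(-s)=1-\sigma(s)$ we get $(\Sigma_0M)^T=(1-\Sigma_0)(M^T)$. For symmetric $H$ and skew-symmetric $M$, it follows that

$$\operatorname{sym}(\Sigma_0H)=\tfrac12H,\qquad\operatorname{skew}\big((1-\Sigma_0)M\big)=\tfrac12M. \tag{13}$$

Since $0<\sigma(s)\le\min\{1,e^s\}$, relations (12) and (13) give

$$N(E)\ge\|\mathcal SE\|\ge\tfrac14\|\operatorname{sym}E\|-\tfrac54\|\operatorname{skew}E\|. \tag{14}$$

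They also show that $M\mapsto\operatorname{skew}(\mathcal TM)$ is invertible on the skew-symmetric matrices, with inverse of norm at most 4. Because $e^s(1-\sigma(s))=\sigma(s)$, we have $N(\mathcal TM)=\|\Sigma M\|\le\|M\|$. Thus $t(N)\le4$, and (14) yields

$$\|\operatorname{sym}E\|\le5\|\operatorname{skew}E\|_*+16\,\frac{N(E)}{t(N)}.$$

Hence $\kappa(N)\le16$. ∎
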